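\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Prevention and treatment together can make\\ a heroin epidemic model chaotic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The heroin epidemic model of Sowndarrajan, Shangerganesh, Debbouche and Torres is studied with its two controls, information-driven prevention and treatment, held constant. For treatment alone, we prove that the basic reproduction number $R_0$ is a global threshold for all recruitment and treatment rates if and only if $\beta_2(\mu+\delta_2)\le\beta_1\mu$. Here $\beta_1,\beta_2$ are the initiation and relapse coefficients, $\mu$ is the natural death rate, and $\delta_2>0$ is the excess death rate in treatment. For prevention alone, of bounded strength, the endemic equilibrium is globally stable when recruitment is large. Our main result is that the two controls together can produce chaos, without any periodic forcing. Fix any $R_0>1$ and any ratio $\beta_2/\beta_1$ below an explicit number $\sigma(R_0)\in(0,1)$. For large treatment rates, and suitably chosen large recruitment, saturation and response parameters, the model has a strange attractor with an SRB measure for a positive measure set of prevention intensities. Whenever the inequality above holds, the remaining parameters can be chosen so that each control alone gives global stability while their combination is chaotic. The proofs are not computer-assisted.
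\end{abstract}

\noindent\textbf{AMS classification:} 34D23; 37D45; 92D30.

\section{Introduction}

Heroin use spreads through social contact, and it is fought mainly by treating users and by educating those at risk. The two measures act differently. Treatment removes users, although it leaves them exposed to relapse. Education depends on information about the harm done by the drug, which builds up while use is visible and fades afterwards. A planner needs to know whether a sustained policy leads to a steady level of use, and whether its outcome can be forecast.

White and Comiskey \cite{White} introduced the basic model with susceptible individuals, untreated users and treated users. Its equilibria were studied further in \cite{Mulone}. In \cite{WYL}, the mass action version is considered and stability of the endemic equilibrium is obtained under sufficient conditions. Sowndarrajan, Shangerganesh, Debbouche and Torres \cite{SSDT} added an educated class and a saturating information variable. They give a sufficient condition for global stability of the drug-free equilibrium and Routh--Hurwitz conditions for local stability of an endemic one. They then compare prevention alone (Case~1), treatment alone (Case~2) and both controls (Case~3) numerically on a finite horizon, and recommend the last. The long-run endemic dynamics in the three cases is left open.

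Information feedback is known to destabilize epidemics. In \cite{dOM}, it produces sustained oscillations, and chaos is observed once seasonality is added. The interplay of behavior and seasonality is explored numerically in \cite{Wagner,Lind}. Proofs of chaos for periodically forced SIR systems are given in \cite{BRR,CR}. Without forcing, chaos is found numerically in an opinion-driven model \cite{Gotz}, and a Lorenz-type system is given a socio-epidemiological reading in \cite{Carvalho}. We know of no earlier proof of a strange attractor in an autonomous compartmental model with information feedback.

Here we give such a proof for the model of \cite{SSDT}, with constant controls. The mechanism comes from the saturation of information assumed there. A saturated signal records how long a wave of drug use lasts, and not how high it is. A high wave depletes the susceptible class and ends early. It therefore leaves less information behind, and the next wave comes sooner and is lower. We derive a limiting recursion for the sizes of successive waves and show that it contains the quadratic family. The theory of Wang and Young \cite{WY} then applies.

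Section~\ref{s2} recalls the model. Section~\ref{s3} treats each control separately: we find the exact condition under which treatment alone has $R_0$ as a global threshold for all recruitment and treatment rates, cf.\ Theorem~\ref{thm:treat}, and prove global stability under bounded prevention and large recruitment, cf.\ Theorem~\ref{thm:prev}. Section~\ref{s4} constructs strange attractors for fast treatment, strongly saturated information and limited relapse, cf.\ Theorem~\ref{thm:main}, and realizes the three cases in one population, cf.\ Corollary~\ref{cor}. The meaning and limits of the results are discussed in Section~\ref{s5}, and Section~\ref{s6} concludes.

\section{Mathematical model}\label{s2}

Let $S$, $U_1$, $U_2$ and $E$ be the numbers of susceptible individuals, untreated users, treated users and educated individuals, and let $Z$ be the information density. The model of \cite{SSDT} is
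\begin{equation}\label{model}
\begin{cases}
S'=\Lambda-\beta_1SU_1-\mu S+\theta E-u_1\rho SZ,\\
U_1'=\beta_1SU_1-pU_1+\beta_2U_1U_2-(\mu+\delta_1)U_1,\\
U_2'=pU_1-\beta_2U_1U_2-(\mu+\delta_2)U_2,\\
E'=u_1\rho SZ-(\mu+\theta)E,\\
Z'=\dfrac{aU_1}{1+bU_1}-a_0Z.
\end{cases}
\end{equation}
The controls are the prevention intensity $u_1\in[0,1]$ and the treatment rate $p\ge0$. Both are constant in this paper. The relapse coefficient satisfies $\beta_2\geq0$. All other parameters are positive: the recruitment rate $\Lambda$, the initiation coefficient $\beta_1$, the death rates $\mu,\delta_1,\delta_2$, the rate $\theta$ of leaving education, the response coefficient $\rho$, and the growth, saturation and decay constants $a,b,a_0$ of information. We write
\[
Q_0=\mu+\delta_1,\quad Q_1=Q_0+p,\quad Q_2=\mu+\delta_2,\quad \nu=\mu+\theta,\quad \gamma=\beta_2/\beta_1 .
\]
The nonnegative orthant is invariant. The population $N=S+U_1+U_2+E$ satisfies $N'\le\Lambda-\mu N$, so nonnegative solutions are bounded. The drug-free equilibrium $E_0$ has $S=\Lambda/\mu$ and all other components zero, and
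\[
R_0=\frac{\beta_1\Lambda}{\mu Q_1}.
\]
An endemic equilibrium is called \emph{globally stable} if it is Lyapunov stable and attracts every nonnegative solution with $U_1(0)>0$. It is then the only endemic equilibrium.

An \emph{attractor} is an asymptotically stable compact invariant set. An \emph{SRB measure} is an invariant probability measure with a positive Lyapunov exponent almost everywhere and absolutely continuous conditional measures on unstable manifolds. We call an attractor \emph{strange} if it carries an ergodic SRB measure that gives the time averages of all continuous functions for a set of initial data of positive Lebesgue measure.

\section{Stability analysis}\label{s3}

\subsection{Treatment alone}

\begin{Thm}\label{thm:treat}
Let $u_1=0$ and $\beta_2>0$. Suppose that
\begin{equation}\label{cond}
\beta_2(\mu+\delta_2)\le\beta_1\mu .
\end{equation}
Then, for all $\Lambda,p>0$, every nonnegative solution tends to $E_0$ if $R_0\le1$, and there is a globally stable endemic equilibrium if $R_0>1$. If \eqref{cond} fails, then there is an unstable endemic equilibrium for some $\Lambda,p>0$.
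\end{Thm}

\begin{proof}
Assume \eqref{cond}, so that $\gamma<1$. Then $U_1'\le U_1(\beta_1N-Q_1-\beta_1U_1)$. If $R_0\le1$, this gives $U_1\to0$, and convergence to $E_0$ follows.

Let $R_0>1$. We first work on the invariant set $E=0$. With $w=p-\beta_2U_2$,
\begin{equation}\label{core}
S'=\Lambda-(\mu+\beta_1U_1)S,\quad w'=Q_2p-(Q_2+\beta_2U_1)w,\quad U_1'=U_1(\beta_1S-w-Q_0).
\end{equation}
Since $U_1$ is bounded, $S$ and $w$ are eventually bounded below by positive constants. The function
\[
U\mapsto\frac{\beta_1\Lambda}{\mu+\beta_1U}-\frac{Q_2p}{Q_2+\beta_2U}-Q_0
\]
is positive at $0$ and negative at infinity, so there is an endemic equilibrium $(S^*,w^*,U_1^*)$. Put $A_1=\mu+\beta_1U_1^*$ and $A_2=Q_2+\beta_2U_1^*$. By \eqref{cond},
\begin{equation}\label{A12}
\gamma A_2\le A_1,\qquad A_2-\gamma A_1=Q_2-\gamma\mu>0 .
\end{equation}
Define
\[
X=\ln\frac S{S^*},\qquad Y=\ln\frac w{w^*},\qquad M=\frac{Y-\gamma X}{1-\gamma}.
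\]
Then
\begin{gather*}
X'=-A_1(1-e^{-X})-\beta_1(U_1-U_1^*),\qquad Y'=-A_2(1-e^{-Y})-\beta_2(U_1-U_1^*),\\
(1-\gamma)M'=\gamma A_1(1-e^{-X})-A_2(1-e^{-Y}).
\end{gather*}
Let $G(r)=e^r-1-r$ and $\varphi(r)=e^r+e^{-r}-2$. We add a correction to the classical Volterra function:
\[
V=U_1^*G\Big(\ln\frac{U_1}{U_1^*}\Big)+\frac{Q_0}{\beta_1}G(X)
+\frac{w^*}{\beta_2}\Big[\gamma G(X)-G(Y)+\frac{1-\gamma}2G(2M)\Big].
\]
Convexity gives $G(Y)\le\gamma G(X)+(1-\gamma)G(M)$. Hence the bracket is at least $\frac{1-\gamma}{2}(e^M-1)^2$, and $V$ is positive definite. Since $\beta_1S^*=w^*+Q_0$, the terms of $V'$ containing $U_1-U_1^*$ cancel, and
\[
V'=-\frac{Q_0A_1}{\beta_1}\varphi(X)-\frac{w^*}{\beta_2}\Big[\gamma A_1(1-e^{-X})(e^X-e^{2M})-A_2(1-e^{-Y})(e^Y-e^{2M})\Big].
\]
We have $(1-e^{-r})(e^r-e^{2M})=e^M[\varphi(r-M)-\varphi(M)]$ and $Y-M=\gamma(X-M)$. The last bracket therefore equals
\[
e^M\big[\gamma A_1\varphi(X-M)-A_2\varphi(\gamma(X-M))+(A_2-\gamma A_1)\varphi(M)\big].
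\]
The power series of $\varphi$ shows that $\varphi(\gamma r)\le\gamma^2\varphi(r)$. By \eqref{A12}, $V'\le0$, with equality only if $X=M=0$. In particular $U_1$ stays away from zero. On an invariant subset of $\{X=M=0\}$, the equation for $X$ forces $U_1=U_1^*$. LaSalle's principle gives global stability for \eqref{core}.

In general, $E=E(0)e^{-\nu t}$ adds the term $\theta E/S$ to $X'$. The lower bounds for $S$ and $w$ still hold, so $X,Y,M$ are eventually bounded and the change in $V'$ is at most $C\nu E$ for a constant $C$. The same argument then applies to $V+CE$. Finally, $Z$ solves a stable linear equation driven by $U_1$.

For the converse, any $U_1^*,w^*>0$ define an equilibrium of \eqref{core} if we set $p=w^*A_2/Q_2$ and $\Lambda=A_1(w^*+Q_0)/\beta_1$. Its characteristic polynomial is
\[
\lambda(\lambda+A_1)(\lambda+A_2)+\beta_1U_1^*(w^*+Q_0)(\lambda+A_2)-\beta_2U_1^*w^*(\lambda+A_1).
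\]
Writing this as $\lambda^3+c_1\lambda^2+c_2\lambda+c_3$, we get
\[
c_1c_2-c_3=(A_1+A_2)A_1A_2+\beta_1U_1^*Q_0A_1-U_1^*w^*(\beta_2A_2-\beta_1A_1).
\]
If \eqref{cond} fails, then $\beta_2A_2>\beta_1A_1$ for small $U_1^*$. For large $w^*$ we then have $c_1c_2<c_3$, so some root has positive real part.
\end{proof}

\subsection{Prevention alone}

\begin{Thm}\label{thm:prev}
Let $p=0$ and $K>0$. There is $\Lambda_0$, depending only on $K,\beta_1,\mu,\delta_1,\theta$, such that \eqref{model} has a globally stable endemic equilibrium whenever $\Lambda\ge\Lambda_0$ and $u_1\rho a/(a_0b)\le K$.
\end{Thm}

\begin{proof}
Put $z=u_1\rho Z$. Then $U_2\to0$ and $\limsup z\le K$. An endemic equilibrium has $S^*=Q_0/\beta_1$ and $\Lambda=Q_0U_1^*+\mu S^*(1+z^*/\nu)$. Since $z^*$ is a nondecreasing function of $U_1^*$ that vanishes at zero, exactly one exists when $\Lambda>\mu S^*$.

Let $\bar U=\Lambda/(4Q_0)$ with $\Lambda$ large, and consider times so late that $z\le K+1$. On an interval where $U_1\le\bar U$, we have $S'\ge\Lambda-\frac32\beta_1\bar US$. After the first unit of time in that interval, $S\ge2Q_0/\beta_1$ and so $U_1'\ge Q_0U_1$. Since $U_1'\ge-Q_0U_1$ always, it follows that
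\begin{equation}\label{low}
\liminf U_1\ge \bar Ue^{-Q_0}.
\end{equation}
In particular $U_1^*\geq\bar Ue^{-Q_0}$.

Let a tilde denote the deviation from equilibrium, and let $\|\cdot\|=\limsup_{t\to\infty}|\cdot|$. We have
\begin{gather*}
\tilde S'=-(\mu+z+\beta_1U_1)\tilde S-S^*(\beta_1\tilde U_1+\tilde z)+\theta\tilde E,\qquad
\tilde E'=-\nu\tilde E+z\tilde S+S^*\tilde z,\\
\tilde N'=-Q_0\tilde N+\delta_1(\tilde S+\tilde E)+(\delta_1-\delta_2)U_2,\qquad
|\tilde z'+a_0\tilde z|\le a_0K|\tilde U_1|/U_1^* .
\end{gather*}
Variation of constants and \eqref{low} give
\begin{gather*}
\beta_1\bar Ue^{-Q_0}\|\tilde S\|\le S^*(\beta_1\|\tilde U_1\|+\|\tilde z\|)+\theta\|\tilde E\|,\qquad
\nu\|\tilde E\|\le K\|\tilde S\|+S^*\|\tilde z\|,\\
\|\tilde U_1\|\le2(\|\tilde S\|+\|\tilde E\|),\qquad \bar Ue^{-Q_0}\|\tilde z\|\le K\|\tilde U_1\| .
\end{gather*}
Thus $\|\tilde S\|+\|\tilde z\|\le C\Lambda^{-1}(\|\tilde S\|+\|\tilde z\|)$, with $C$ depending only on $K,\beta_1,\mu,\delta_1,\theta$. For $\Lambda>C$ all deviations tend to zero.

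Suppose that the Jacobian at the equilibrium has an eigenvalue with nonnegative real part. The $U_2$-component of an eigenvector vanishes, and the moduli of its other components satisfy the same four inequalities. So the eigenvector is zero, a contradiction. This proves stability.
\end{proof}

\section{The model with both controls}\label{s4}

For $R>1$ let $\psi(t)=Re^{-t^2/2}$. Let $\tau_0=\sqrt{2\ln R}$, and let $\tau>\tau_0$ be the positive root of $\int_0^\tau(\psi-1)\,dt=0$. Define
\begin{equation}\label{sigma}
\sigma(R)=\frac1{\tau-\tau_0}\int_{\tau_0}^{\tau}\psi(t)\,dt .
\end{equation}
Then $0<\psi(\tau)<\sigma(R)<1$. As $R\downarrow1$, we have $\tau\to0$ and hence $\sigma(R)\to1$.

\begin{Thm}\label{thm:main}
Fix $\beta_1,\mu,\delta_1,\delta_2,\theta,a,a_0>0$, $R>1$ and $0\le\beta_2<\sigma(R)\beta_1$. There is $\kappa_0>0$ with the following property. For every sufficiently large $p$, with $\Lambda$ determined by $R_0=R$, there are $b>0$ and a nondegenerate compact interval $J\subset(0,1)$ such that, for $\rho=2\kappa_0b/a$:
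\begin{itemize}
\item[(i)] for every $u_1\in J$, system \eqref{model} has an attractor in the open positive orthant that contains a suspended horseshoe;
\item[(ii)] for $u_1$ in a subset of $J$ of positive Lebesgue measure, this attractor is strange.
\end{itemize}
Both statements persist, with the same $J$, under all sufficiently small admissible changes of the parameters other than $u_1$.
\end{Thm}

In particular, the model has positive topological entropy on an open set of parameters. The proof takes three limits, in Lemmas~\ref{lem:cycle}--\ref{lem:ren}. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{The scaled system}

Put $\eps=1/Q_1$, $\kappa=u_1\rho a/b$ and
\[
y=\eps\ln(bU_1),\quad s=\eps\beta_1S,\quad z=u_1\rho Z,\quad n=R-\eps\beta_1(S+E),\quad v=\eps\beta_2U_2 .
\]
If $\beta_2=0$, we take $v=\eps\beta_1U_2$ instead; this case is dealt with at the end of the proof. For $\beta_2>0$ and $x=(y,s,z,n,v)$, system \eqref{model} becomes
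\begin{equation}\label{scaled}
x'=f(x)+\kappa\,h(y/\eps)\,e_z+\frac{\beta_1}{b}e^{y/\eps}D_\eps(x),
\end{equation}
where $h(r)=e^r/(1+e^r)$, $e_z=(0,0,1,0,0)$ and
\begin{align*}
f(x)&=\big(s+v-1,\ \nu(R-s)-\theta n-zs,\ -a_0z,\ -\mu n,\ -Q_2v\big),\\
D_\eps(x)&=\big(0,\ -s,\ 0,\ s,\ \gamma(1-\eps Q_0-v)\big).
\end{align*}
The last term of \eqref{scaled} describes the depletion of the susceptible class and the filling of the treated class. Dropping it and letting $\eps\to0$ gives the \emph{relay system}
\begin{equation}\label{relay}
x'=f(x)+\kappa\,\mathbf 1_{\{y>0\}}\,e_z .
\end{equation}
We shall find a stable cycle of \eqref{relay}, and then choose $b$ so that depletion acts only at its peak. This is a smooth analogue of the grazing orbits of impact oscillators studied by Nordmark \cite{Nordmark}.

\subsection{A stable cycle of the relay system}

Write $\kappa=k^2$. On the section $\{y=0\}$ we use coordinates $\xi=(s,\zeta,n,v)$ with $\zeta=z/k$. Let $F^+$ and $F^-$ be the passage maps of \eqref{relay} through $y>0$ and $y<0$, and let $\Pi=F^-\circ F^+$.

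Suppose that $\Pi$ has a fixed point with $n=v=0$, whose orbit crosses the section transversally and has a single nondegenerate maximum $y_{\max}$ of $y$. At this peak $s=1$, so $D_0(x)$ equals
\[
D=(0,-1,0,1,\gamma).
\]
We attach three objects to the cycle. The matrix $A$ is the derivative of $\Pi$ at the fixed point. The linear form $\ell$ is the derivative of the peak height with respect to the starting point $\xi$. Finally, transport $D$ by the linearized flow from the peak to the downward crossing, and project it on the section along the vector field of the region $y>0$. Call the result $W^+$, and put $W=dF^-W^+$.

\begin{Lem}\label{lem:cycle}
Let $\gamma<\sigma(R)$. For all large $\kappa$ such a fixed point $\xi(\kappa)$ exists and depends analytically on $\kappa$. On its orbit $0<s<R$ and $z>0$, and $y_{\max}(\kappa)\to0$ as $\kappa\to\infty$. The matrix $A$ is invertible, $\|A\|<1$ and $\ell A^{-1}W=0$. The numbers $q_i=-\ell A^iW$, $i\ge0$, satisfy
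\begin{equation}\label{q}
q_i>0,\qquad c\,q_i\le q_{i+1}\le\tfrac12q_i,\qquad |A^iW|\le Cq_i,
\end{equation}
where $c$ and $C$ may depend on $\kappa$ but not on $i$.
\end{Lem}

\begin{proof}
Until the last step, constants are independent of $k$, and $o(\cdot)$ refers to $k\to\infty$. We use the cones
\[
\mathcal C=\{\delta\zeta\ge0,\ \ 0\le4R\,\delta v\le\delta n\le-2\,\delta s\},\qquad
\mathcal C'=\{\delta\zeta\le-c_0|\delta\xi|,\ \ 0\le\delta v\le\delta n\},
\]
where $c_0>0$ is small. On $\mathcal C$ we have $|\delta\xi|\le C(|\delta s|+\delta\zeta)$.

\medskip\noindent\emph{Step 1: the passage through $y>0$.}
In the time $kt$, and with $\hat y=ky$, the equations are
\[
\hat y'=s+v-1,\quad s'=-\zeta s+\frac{\nu(R-s)-\theta n}k,\quad \zeta'=1-\frac{a_0\zeta}k,\quad n'=-\frac{\mu n}k,\quad v'=-\frac{Q_2v}k .
\]
They depend smoothly on $1/k$. For $1/k=0$, the solution from $\xi_\infty=(R,0,0,0)$ has $s=\psi(t)$ and $\zeta=t$. Its component $\hat y$ has a single nondegenerate maximum at $\tau_0$ and a transversal zero at $\tau$. So $F^+$ and $k$ times the peak height converge in $C^1$ near $\xi_\infty$.

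Along the limit solution, an initial variation $\delta\xi$ changes $s(t)$ by $\psi(t)(\delta s/R-t\,\delta\zeta)$. Hence
\[
\delta\hat y(t)=\frac{\delta s}R\int_0^t\psi-(R-\psi(t))\,\delta\zeta+t\,\delta v .
\]
Since $\int_0^{\tau_0}\psi\ge\tau_0$, and $\delta v\le|\delta s|/(2R)$ on $\mathcal C$, we get $\delta\hat y(\tau_0)\le-c|\delta\xi|$ on $\mathcal C$. The $\zeta$-component of $dF^+\delta\xi$ is
\[
\delta\zeta+\frac{\delta\hat y(\tau)}{1-\psi(\tau)}=\frac{\tau\,\delta s/R-(R-1)\delta\zeta+\tau\,\delta v}{1-\psi(\tau)},
\]
which is also at most $-c|\delta\xi|$ on $\mathcal C$. The variation equal to $D$ at $\tau_0$ has $\delta s(t)=-\psi(t)$ and $\delta v=\gamma$. So the $\zeta$-component of $W^+$ is
\[
-\frac{(\tau-\tau_0)(\sigma(R)-\gamma)}{1-\psi(\tau)}<0 .
\]
These strict inequalities persist for large $k$ and starting points near $\xi_\infty$. Along orbits with $n=v=0$, the components $\delta n$ and $\delta v$ simply decay at the rates $\mu<Q_2$. Since $\gamma<1$, at such starting points we have
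\begin{equation}\label{on}
dF^+\mathcal C\subset\mathcal C',\qquad W^+\in\mathcal C'\setminus\{0\},\qquad c|\delta\xi|\le-k\,\ell\,\delta\xi\le C|\delta\xi|\ \text{ on }\mathcal C .
\end{equation}

\medskip\noindent\emph{Step 2: the passage through $y<0$.}
We return to the original time and start at $(s_1,\zeta_1,0,0)$. All estimates are uniform for $(s_1,\zeta_1)$ in a compact subset of $(0,1)\times(0,\infty)$. Put $z_1=k\zeta_1$, $t_1=a_0^{-1}\ln z_1$ and
\[
\Omega(t,r)=\exp\Big(-\int_r^t(\nu+z)\Big),\qquad\text{where } z(t)=z_1e^{-a_0t}=e^{-a_0(t-t_1)}.
\]
We have $\Omega(t,0)\le e^{-ckt}$ for $t\le1$ and $\Omega(t,0)\le e^{-ck-\nu t}$ for $t\ge1$. Rescaling time by $z_1$ and using dominated convergence, we obtain
\begin{equation}\label{Om}
z_1\int_0^{t}\Omega(r,0)\,dr=1+o(1)\quad\text{uniformly for }t\ge1 .
\end{equation}
Variation of constants gives $s(t)\le s_1\Omega(t,0)+\nu R/z(t)$, so $\int_0^{t_1}s=O(1)$. Also $0<s<R$ and $(R-s)'\le-\nu(R-s)+Rz$, so $R-s\le Ce^{-c(t-t_1)}$ for $t\ge t_1$. Consequently
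\[
y(t)=-t_1+(R-1)(t-t_1)+O(1),\qquad t\ge t_1 .
\]
The identity $s''=-(\nu+z)s'+a_0zs$ shows that $s'$ stays positive once it is nonnegative. Thus $s$ crosses $1$ exactly once, and $y$ has exactly one positive zero $t_2$. It satisfies $t_2=Rt_1/(R-1)+O(1)$. Hence $t_2-t_1\to\infty$ and $t_2=O(\ln k)$. It follows that
\[
F^-(s_1,\zeta_1,0,0)\to\xi_\infty,\qquad s'(t_2)\to0 .
\]
On $[t_2-1,t_2]$ we have $s\ge1$, $s'\ge0$ and $z\le1$. The identity for $s''$ then gives
\begin{equation}\label{sp}
s'(t_2)\ge a_0e^{-\nu-1}z(t_2)\ge k^{-C}.
\end{equation}

\medskip\noindent\emph{Step 3: the derivative of $F^-$.}
Take any initial variation $\delta\xi=(\delta s_1,\delta\zeta_1,\delta n_1,\delta v_1)$. Subtract from it $\Delta_1f$, where $\Delta_1=-\delta\zeta_1/(a_0\zeta_1)$. This does not change its image on the section. The new variation has
\[
\delta z\equiv0,\qquad\delta y(0)=\Delta_1(1-s_1),\qquad\delta s(0)=\Delta_1z_1s_1+O(|\delta\xi|).
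\]
It evolves by $\delta n=\delta n_1e^{-\mu t}$, $\delta v=\delta v_1e^{-Q_2t}$ and
\[
\delta s(t)=\delta s(0)\Omega(t,0)-\delta n_1e^{-\mu t}\phi(t),\qquad
\phi(t)=\theta\int_0^t\exp\Big(-\int_r^t(\theta+z)\Big)dr .
\]
Since $0\le\phi\le\theta/(\theta+z)$, we have $\int_0^\infty e^{-\mu t}\phi\,dt\to0$. Since $\theta>0$ and the integral of $z$ over $[(t_1+t_2)/2,t_2]$ tends to zero, $\phi(t_2)\to1$. Integrating $\delta y'=\delta s+\delta v$ and using \eqref{Om}, we find
\[
\delta y(t_2)=\Delta_1+\delta v_1/Q_2+o(|\delta\xi|).
\]
Put $\Delta_2=\delta y(t_2)/(s(t_2)-1)$. Then $dF^-\delta\xi$ has the components
\begin{gather*}
\delta n_2=\delta n_1e^{-\mu t_2},\qquad\delta v_2=\delta v_1e^{-Q_2t_2},\qquad\delta\zeta_2=\Delta_2a_0z(t_2)/k,\\
\delta s_2=-\phi(t_2)\,\delta n_2-\Delta_2s'(t_2)+O(ke^{-ck}|\delta\xi|).
\end{gather*}
Thus $\|dF^-\|\to0$. Now let $\delta\xi\in\mathcal C'$. Then $\Delta_2\ge c|\delta\xi|$, so $\delta\zeta_2\ge0$. By \eqref{sp}, the term $\Delta_2s'(t_2)$ dominates the error in $\delta s_2$, so $\delta s_2\le-\delta n_2/2$. Finally, $0\le4R\,\delta v_2\le\delta n_2$ because $Q_2>\mu$ and $t_2\to\infty$. Hence
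\begin{equation}\label{off}
dF^-\mathcal C'\subset\mathcal C .
\end{equation}

\medskip\noindent\emph{Step 4: the cycle.}
For large $k$, Steps 1--3 show that $\Pi$ maps a small closed disc about $\xi_\infty$ in the plane $n=v=0$ into itself, and that its full derivative tends to zero on that disc. So there is a unique fixed point in the disc. It tends to $\xi_\infty$, it is analytic in $\kappa$ by the implicit function theorem, and $y_{\max}=O(1/k)$. The inequalities $0<s<R$ and $z>0$ hold at the end of the passage through $y<0$ and are preserved by \eqref{relay}.

The maps $dF^\pm$ are invertible because the crossings are transversal. By \eqref{on} and \eqref{off}, $A^iW\in\mathcal C\setminus\{0\}$ for all $i\geq0$. The last estimate in \eqref{on} gives $q_i>0$, $|A^iW|\le Ckq_i$ and
\[
c\,\|A^{-1}\|^{-1}\le q_{i+1}/q_i\le C\|A\|=o(1).
\]
This proves \eqref{q}. The variation that starts from $A^{-1}W=(dF^+)^{-1}W^+$ equals, at the peak, $D$ plus a multiple of the vector field. Both have zero $y$-component there, so $\ell A^{-1}W=0$.
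\end{proof}

\subsection{The return map}

The function $y_{\max}(\kappa)$ is positive and tends to zero. We can therefore fix a large $\kappa_0$ with $y_{\max}'(\kappa_0)\ne0$. From now on $A$, $\ell$, $W$, $y_{\max}$ and the constant $k$ in the coordinate $\zeta$ refer to $\kappa_0$.

Move a neighborhood of $\xi(\kappa_0)$ in $\{y=0\}$ backwards by the flow of $f$ for a short fixed time. This gives an analytic section $\Sigma\subset\{y<0\}$, whose points we denote by $\Sigma(\xi)$. Let $\Pi_{\eps,\kappa}$ be the return map of \eqref{scaled} to $\Sigma$, in the coordinate $\xi$. Let $\bar x(t)$, $0\le t\le T$, be the relay cycle started on $\Sigma$. Let $t_*$ be its peak time and $\omega=-\bar y''(t_*)>0$. We choose
\begin{equation}\label{choice}
b=\beta_1\sqrt{\frac{2\pi}{\eps\omega}}\;e^{y_{\max}/\eps},\qquad\kappa=\kappa_0+\eps\hat m,\qquad\hat m=\frac m{y_{\max}'(\kappa_0)},
\end{equation}
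where $m$ is a new parameter.

\begin{Lem}\label{lem:return}
As $\eps\to0$,
\[
\mathcal T_{\eps,m}(X):=\frac{\Pi_{\eps,\kappa}(\xi(\kappa)+\eps X)-\xi(\kappa)}\eps\ \longrightarrow\ \mathcal T_m(X):=AX+e^{m+\ell X}\,W
\]
in $C^3$ on compact sets of $(m,X)\in\R\times\R^4$. The corresponding orbit segments stay within $O(\eps)$ of the cycle.
\end{Lem}

\begin{proof}
We prove uniform convergence of holomorphic extensions to a thin complex neighborhood of a given real compact set. Cauchy's estimates then give $C^3$ convergence.

Write $x=\bar x+\eps\chi$. By Laplace's method,
\[
g_\eps(t)=\sqrt{\frac\omega{2\pi\eps}}\;e^{(\bar y(t)-y_{\max})/\eps}
\]
converges weakly to the unit mass at $t_*$. Define
\[
\Phi_\eps(t,\eta)=\Big[\frac{\kappa_0}\eps\big(h(\bar y/\eps+\eta)-\mathbf 1_{\{\bar y>0\}}\big)+\hat m\,h(\bar y/\eps+\eta)\Big]e_z+g_\eps(t)e^{\eta}D_0(\bar x).
\]
For real $r$ and bounded $\eta$ with $|\operatorname{Im}\eta|\le2$, we have
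\[
|h(r+\eta)-\mathbf 1_{\{r>0\}}|+|h'(r+\eta)|\le Ce^{-|r|},\qquad
\int_\R\big(h(r+\eta)-\mathbf 1_{\{r>0\}}\big)dr=\eta .
\]
The identity holds because the integral vanishes at $\eta=0$ and has derivative one. Thus
\[
|\Phi_\eps|+|\partial_\eta\Phi_\eps|\le Cw_\eps(t),\qquad w_\eps=1+g_\eps+\eps^{-1}e^{-|\bar y|/\eps}.
\]
Since the two zeros of $\bar y$ are simple, $\int_0^Tw_\eps\le C$. As long as $\chi$ is bounded and $|\operatorname{Im}\chi_y|\le2$, equations \eqref{scaled} and \eqref{choice} give
\begin{equation}\label{chi}
\chi'=df(\bar x)\chi+\Phi_\eps(t,\chi_y)+O(\eps w_\eps).
\end{equation}

Let $\chi^0$ solve
\[
(\chi^0)'=df(\bar x)\chi^0+\hat m\mathbf 1_{\{\bar y>0\}}e_z,\qquad\chi^0(0)=d\Sigma\,\big(X+\hat m\,\xi'(\kappa_0)\big),
\]
with the jump $\kappa_0\chi^0_y\,e_z/|\bar y'|$ at each zero of $\bar y$, and the jump $e^{\chi^0_y(t_*)}D$ at $t_*$. The component $\chi^0_y$ does not jump. It is Lipschitz in $t$, and real for real $(m,X)$. We take the complex neighborhood so thin that $|\operatorname{Im}\chi^0_y|\le1$.

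Let $\chi^\eps$ solve the linear problem
\[
(\chi^\eps)'=df(\bar x)\chi^\eps+\Phi_\eps(t,\chi_y^0(t)),\qquad\chi^\eps(0)=\chi^0(0).
\]
By the integral identity above, the singular parts of the forcing converge to exactly the three prescribed jumps. Variation of constants shows that $\chi^\eps$ is bounded and tends to $\chi^0$ uniformly outside any neighborhood of the jump times. Since $(\chi^\eps_y)'=\chi^\eps_s+\chi^\eps_v$, we also have $\chi_y^\eps\to\chi_y^0$ uniformly on $[0,T]$.

Now $\chi(0)-\chi^\eps(0)=O(\eps)$. While $|\chi-\chi^\eps|\le1/2$, equation \eqref{chi} applies, and Gronwall's inequality with the weight $Cw_\eps$ gives
\[
|\chi-\chi^\eps|\le C\big(\eps+\sup|\chi_y^\eps-\chi_y^0|\big)\to0 .
\]
So this estimate holds on all of $[0,T]$, and $\chi(T)\to\chi^0(T)$, uniformly in $(m,X)$.

Near $\bar x(T)$, let $\varpi(x)$ be the coordinate $\xi$ of the point where the $f$-orbit of $x$ meets $\Sigma$. On a fixed complex neighborhood of $\bar x(T)$, the field \eqref{scaled} is $f+O(e^{-c/\eps})$. By the implicit function theorem, the return point is holomorphic in $(m,X)$, and its coordinate is
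\[
\varpi(x(T))+O(e^{-c/\eps})=\xi(\kappa_0)+\eps\,d\varpi\,\chi^0(T)+o(\eps).
\]
Without the jump at $t_*$, the problem for $\chi^0$ is the variational equation of \eqref{relay} with respect to the initial point and $\kappa$. The other two jumps account for the shifts of the switching times. The definitions of $\ell$, $A$ and $W$ therefore give
\[
\chi_y^0(t_*)=\ell X+\hat m\,y_{\max}'(\kappa_0)=\ell X+m,\qquad
d\varpi\,\chi^0(T)=AX+\hat m\,\xi'(\kappa_0)+e^{m+\ell X}W .
\]
Subtracting $\xi(\kappa)$ from the return point and dividing by $\eps$ finishes the proof.
\end{proof}

\subsection{Reduction to the quadratic family}

We follow an orbit of $\mathcal T_m$ made of one moderate wave, one very large wave and $L$ negligible ones. The rescaling is modeled on the one used at homoclinic tangencies \cite{PT}.

\begin{Lem}\label{lem:ren}
For large integers $L$ there are affine isomorphisms $\Psi_L:\R\times\R^3\to\R^4$ and $m_L:\R\to\R$ such that, as $L\to\infty$,
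\[
\Psi_L^{-1}\circ\mathcal T_{m_L(\alpha)}^{\,L+2}\circ\Psi_L(u,Y)\longrightarrow\big(\alpha-u^2+\tfrac1{10}Y_1,\ 0\big)
\]
in $C^3$ on compact sets of $(\alpha,u,Y)$.
\end{Lem}

\begin{proof}
The form $\ell A$ does not vanish on $\ker\ell$, because $\ell A^{-1}W=0$ and $\ell W\neq0$. Choose a linear isomorphism $\iota:\R^3\to\ker\ell$ with $\ell A\iota Y=Y_1/10$. Put
\[
\lambda=q_{L+1}/q_L\in[c,\tfrac12],\qquad V=A^LW/q_L,\qquad r=\ln(q_0/\lambda).
\]
By \eqref{q}, $V$ and $r$ are bounded in $L$. Also $\ell V=-1$ and $\ell AV=-\lambda$. Let $H$ be the large root of
\begin{equation}\label{H}
(1-\lambda)H-r-\lambda=\ln(H/q_L).
\end{equation}
By \eqref{q}, $cL\le H\le CL$. Set
\[
\eta=\frac{2u}{\lambda H},\qquad\delta=\frac{2\alpha}{\lambda(1-\lambda)H^2},
\]
and define
\[
m=m_L(\alpha)=H-r+\delta,\qquad X_0=\Psi_L(u,Y)=(H+\eta)V+\frac{2\,\iota Y}{\lambda H^2}.
\]
Let $(\alpha,u,Y)$ range over a bounded complex set. Write $X_i=\mathcal T_m^i(X_0)$ and $P_i=e^{m+\ell X_i}$. Then $q_0P_0=\lambda e^{\delta-\eta}$ and $X_1=O(H)$. Using \eqref{H},
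\begin{align*}
m+\ell X_1&=H-r+\delta-\lambda(H+\eta)+\frac{2}{\lambda H^2}\frac{Y_1}{10}-\lambda e^{\delta-\eta}\\
&=\ln\frac H{q_L}+\frac2{\lambda H^2}\Big(\alpha-u^2+\frac{Y_1}{10}\Big)+O(H^{-3}).
\end{align*}
Therefore
\begin{equation}\label{P1}
q_LP_1=H+\frac2{\lambda H}\Big(\alpha-u^2+\frac{Y_1}{10}\Big)+O(H^{-2}).
\end{equation}
For $i\ge0$,
\begin{equation}\label{Xi}
X_{i+2}=A^{i+1}X_1+P_1A^iW+\sum_{j=2}^{i+1}P_jA^{i+1-j}W .
\end{equation}

We claim that $|P_{i+2}|\le e^{-H/2}$ for $0\le i<L$, and use induction on $i$. If the claim holds for smaller indices, the sum in \eqref{Xi} is $O(e^{-H/2})$. Since $q_i\ge2^{L-i}q_L$, equation \eqref{P1} gives
\[
\operatorname{Re}(m+\ell X_{i+2})\le H+C+C\|A\|^iH-2^{L-i}(H-1).
\]
For $i<L/2$, the last term dominates all the others. For $L/2\le i<L$, the right side is at most $-H+o(H)$. In both cases it is below $-H/2$ for large $L$, which proves the claim.

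Taking $i=L$ in \eqref{Xi}, we get
\[
X_{L+2}=q_LP_1V+O\big(H\|A\|^L+e^{-H/2}\big).
\]
The linear part of $\Psi_L^{-1}$ has norm $O(H^2)$, so the error remains exponentially small after rescaling. Now \eqref{P1} gives uniform convergence on bounded complex sets, and Cauchy's estimates give $C^3$ convergence.
\end{proof}

\subsection{Existence of strange attractors}

We use the following case of the main theorem of Wang and Young \cite[Section~1]{WY}.

\begin{Thm}[Wang and Young]\label{thm:WY}
Let $I$ be a compact interval and $\mathbb B$ the closed unit ball of $\R^3$. Let $F_\alpha:I\times\mathbb B\to\operatorname{int}I$ be a $C^3$ family, defined for $\alpha$ near $\alpha_*$, and let $f_\alpha=F_\alpha(\cdot,0)$. Assume that:
\begin{itemize}
\item[(a)] $f_{\alpha_*}$ has negative Schwarzian derivative, nondegenerate critical points and only repelling periodic orbits, and the orbits of its critical values stay at a positive distance from the critical set;
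\item[(b)] at $\alpha_*$, each critical value and its continuation as a point with fixed itinerary have different derivatives in $\alpha$;
\item[(c)] $\partial_YF_{\alpha_*}(u,0)\ne0$ at each critical point $u$.
\end{itemize}
Then every family of embeddings of $I\times\mathbb B$ that is sufficiently close to $(F_\alpha,0)$, in the $C^3$ norm in $(\alpha,u,Y)$, has an SRB measure for a set of $\alpha$ of positive Lebesgue measure.
\end{Thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume first that $\beta_2>0$. Take $F_\alpha=\alpha-u^2+Y_1/10$ and $I=[-1.7,1.7]$. Let $\alpha_*\in(1.5,1.6)$ be the real root of $\alpha^3-2\alpha^2+2\alpha-2$. For $\alpha$ near $\alpha_*$, the map $F_\alpha$ takes values in the interior of $I$. Condition (c) is clear. The critical orbit of $f_{\alpha_*}$ is
\[
0\mapsto\alpha_*\mapsto-u_*\mapsto u_*\mapsto u_*,\qquad u_*=\alpha_*^2-\alpha_*>\tfrac12 .
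\]
It lands on a repelling fixed point, so (a) follows from Singer's theorem \cite{dMvS}. If $u_*(\alpha)$ is the continuation of this fixed point, then
\[
\frac d{d\alpha}\big(f_\alpha^3(0)-u_*(\alpha)\big)\Big|_{\alpha_*}=1-2u_*(2\alpha_*-1)-\frac1{1+2u_*}<0,
\]
which gives (b).

The map $f_{\alpha_*}^2$ sends each half of $[-u_*,u_*]$ monotonically onto the whole interval. So $f_{\alpha_*}^6$ has eight full branches there. Choose two nonadjacent inner branches. The points that stay in them under iteration of $f_{\alpha_*}^6$ form a compact set whose $f_{\alpha_*}$-orbit avoids $0$. By Ma\~n\'e's theorem \cite{dMvS} this set is expanding, and $f_{\alpha_*}^6$ acts on it as the full shift on two symbols. By persistence of hyperbolic sets, every embedding $C^1$-close to $(F_{\alpha_*},0)$ has a horseshoe.

Fix a short compact interval of values of $\alpha$ around $\alpha_*$. Next fix $L$ large, and then let $\eps$ be small. By Lemmas~\ref{lem:return} and \ref{lem:ren}, the family
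\[
\mathcal F_\alpha=\Psi_L^{-1}\circ\mathcal T_{\eps,m_L(\alpha)}^{\,L+2}\circ\Psi_L
\]
is as $C^3$-close as we wish to $(F_\alpha,0)$ on $I\times\mathbb B$. These maps are embeddings, being iterates of a Poincar\'e map. They send $I\times\mathbb B$ into its interior. Hence $\bigcap_{i\ge0}\mathcal F_\alpha^i(I\times\mathbb B)$ is an attractor, and it contains a horseshoe.

By Theorem~\ref{thm:WY}, this attractor carries an SRB measure for a set of $\alpha$ of positive measure. The derivative of $\mathcal F_\alpha$ is close to a matrix of rank one, so it contracts two-dimensional areas. Thus one Lyapunov exponent is positive and the others are negative. Such a measure has an ergodic component that is an SRB measure, and the generic points of that component have positive Lebesgue measure \cite{PS,Young}. Suspension gives the same properties for the flow.

We now return to \eqref{model}. Small $\eps$ means large $p=\eps^{-1}-Q_0$, and $b$ is given by \eqref{choice}. For $\rho=2\kappa_0b/a$ we have $\kappa=2\kappa_0u_1$, so
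\[
u_1=\frac12+\frac{\eps\,m_L(\alpha)}{2\kappa_0\,y_{\max}'(\kappa_0)}.
\]
This affine function of $\alpha$ defines the interval $J$, which lies in $(0,1)$ for small $\eps$. The attractor is within $O(\eps)$ of the relay cycle, where $0<s<R$, $n=0$ and $z>0$. So $S,E,Z>0$ on it, and $U_1=e^{y/\eps}/b>0$. Its solutions are bounded for all real times. Integrating $U_2'=pU_1-(\beta_2U_1+Q_2)U_2$ from $-\infty$ gives $U_2>0$.

If $\beta_2=0$, the choice $v=\eps\beta_1U_2$ gives \eqref{scaled} with two changes. The first component of $f$ is $s-1$, and the last component of $D_\eps$ is $1-\eps Q_0$. Hence $D=(0,-1,0,1,1)$. In the proof of Lemma~\ref{lem:cycle}, the contributions of $\delta v$ to $\delta y$ disappear, the $\zeta$-component of $W^+$ is given by the same formula with $\gamma=0$, and $0\le\delta v\le\delta n$ still holds for $W^+$. The rest of the argument is unchanged.

Finally, for fixed $\eps$ the family $\mathcal F_\alpha$ depends continuously in $C^3$ on all parameters of \eqref{model}. Only open conditions on this family were used, so (i) and (ii) persist.
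\end{proof}

\begin{Cor}\label{cor}
Let $\beta_1,\beta_2,\mu,\delta_1,\delta_2,\theta,a,a_0$ be any positive numbers satisfying \eqref{cond}. There are $\Lambda,b,\rho,p_*>0$ for which the following hold.
\begin{itemize}
\item \textbf{Case 1} $(p=0)$. For every $u_1\in[0,1]$ there is a globally stable endemic equilibrium.
\item \textbf{Case 2} $(u_1=0)$. For every $p>0$ all nonnegative solutions converge to equilibria. For $p=p_*$ there is a globally stable endemic equilibrium.
\item \textbf{Case 3} $(p=p_*)$. For a set of $u_1\in(0,1)$ of positive measure there is a strange attractor.
\end{itemize}
\end{Cor}

\begin{proof}
By \eqref{cond}, $\gamma<1$, so $\gamma<\sigma(R)$ for some $R>1$. Theorem~\ref{thm:main} gives Case~3 for all large $p_*$, and Theorem~\ref{thm:treat} gives Case~2. As $p_*\to\infty$, we have $\Lambda\to\infty$, while $u_1\rho a/(a_0b)\le2\kappa_0/a_0$. Theorem~\ref{thm:prev} gives Case~1.
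\end{proof}

\section{Discussion}\label{s5}

The optimal control simulations of \cite{SSDT} use $\beta_1=0.01$, $\beta_2=0.0008$, $\mu=0.07$ and $\delta_2=0.06$. These values satisfy \eqref{cond}. So Corollary~\ref{cor} applies with all their initiation, relapse, death, dropout and decay rates unchanged; only $\Lambda$, $b$, $\rho$ and the controls are chosen anew. Evaluating \eqref{sigma} numerically gives $\sigma(2)\approx0.44$ and $\sigma(5)\approx0.10$, compared with their ratio $\gamma=0.08$.

The map $\mathcal T_m$ has a direct interpretation. The number $P_i=e^{m+\ell X_i}$ is the limit of $\eps^{-1}\int\beta_1U_1\,dt$ over the $i$th wave, so it measures the total use during that wave. Along an orbit that is bounded for all positive and negative times,
\[
P_i=\exp\Big(m-\sum_{j\ge0}q_jP_{i-1-j}\Big).
\]
Each wave suppresses all later ones, with the exponential overcompensation familiar from Ricker's population model \cite{Ricker}.

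The results are compatible with the advice of \cite{SSDT} to combine the controls. On our attractors, $\beta_1U_1=O(\sqrt\eps)$ by \eqref{choice}. In the same population, treatment alone at the rate $p_*$ gives $\beta_1U_1^*\ge\mu(R-1)$, and prevention alone gives $U_1^*$ of order $1/\eps$ by \eqref{low}. The combination thus lowers use substantially. However, the sizes of future waves depend sensitively on the present state, and neither control tested separately would reveal this.

Theorem~\ref{thm:main} has clear limits. It comes from a singular limit and gives no numerical bound for $p$. The ratio $b/\beta_1$ is exponentially large in $p$, so information saturates at a very small prevalence. The interval $J$ is short. The troughs between waves are deep, and demographic noise may matter there. We do not claim that the strange attractor attracts all positive solutions, or that the constant controls used here minimize a cost functional.

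\section{Conclusion}\label{s6}

We studied the long-run effect of the three control strategies of \cite{SSDT}. Treatment alone has $R_0$ as a global threshold, for all recruitment and treatment rates, exactly when \eqref{cond} holds. Bounded prevention alone gives global stability when recruitment is large. With fast treatment, strongly saturated information and $\beta_2<\sigma(R_0)\beta_1$, the two together can give a strange attractor. Information feedback can therefore generate observable chaos without seasonality. It remains open whether the model can be chaotic without saturation, and how far the chaotic region extends towards moderate parameter values.

\end{document}
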